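# Grid-Forming Storage Networks: A Short Proof of the Necessary Condition for Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Chatterjee et al. on damping in power systems with synchronous generators and grid-forming storage. The theorem states that, at sufficiently large droop gain, a certain eigenvalue inequality is necessary for a reduction of the gain to move an inter-area mode to the left. We work in the same linearized model, with positive inertias, nonnegative machine damping, a symmetric network Jacobian with invertible inverter block, and every generator coupled to some inverter. We show that, above an explicit gain, the inequality holds for every mode whose frequency exceeds a given positive value, whichever way the mode moves. The proof uses one energy identity and one diagonal entry of a matrix. An exact example shows that the restriction to large gains cannot be removed.

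## I. Introduction

Storage units distributed across a transmission system have been proposed as a core component of the grid [2]. When they are interfaced through grid-forming inverters (GFMs), they take part in the electromechanical dynamics alongside the synchronous generators (SGs) [3]. Their droop controls then affect the small-signal behavior of the system [4]. Recent studies of the resulting damping use root-locus methods [5] and decentralized conditions [6].

Chatterjee et al. [1] analyzed how the inter-area modes, those between 0.1 and 1 Hz, depend on a common droop gain $m_p$. Their main result [1, Theorem 1] gives an inequality that is necessary, for large $m_p$, if lowering $m_p$ is to lower the real part of such a mode. Their derivation constructs left and right eigenvectors, computes $d\lambda/dm_p$, treats this derivative as real, passes to Hermitian parts, and expands a squared resolvent in powers of $1/m_p$. We know of no other proof.

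In this paper, we prove the theorem without any of this sensitivity analysis. Under the model assumptions of Section III, an oscillatory mode decays at a rate of at least half the smallest damping-to-inertia ratio among the SGs. This makes one diagonal entry of the leading matrix in the inequality positive, and for large $m_p$ that entry dominates the remaining term. The inequality therefore holds for all inter-area modes once $m_p$ is large, which implies the theorem of [1].

The decay estimate comes from a classical device: multiplying a quadratic eigenvalue equation by the conjugate eigenvector to obtain a real scalar quadratic. See the survey [7], and [8, Eqs. (2.5)–(2.6)] and [9] for its use on swing equations. Our contribution is the observation that this device and a diagonal entry suffice for the theorem. No result from [1] or the other references is used in the proof.

Section II fixes notation and Section III recalls the model. Section IV contains the proof and its interpretation. Section V gives the example, and Section VI concludes.

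## II. Preliminaries

**Notations.** We write $C^H$ for the conjugate transpose, $C_h:=\frac12(C+C^H)$ for the Hermitian part of a square matrix, and $\lambda_{\max}(\cdot)$ for the largest eigenvalue of a Hermitian matrix. The Euclidean norm and its induced matrix norm are both denoted by $\|\cdot\|$. The $k$-th coordinate vector is $e_k$, and $j$ is the imaginary unit.

Evaluating the Rayleigh quotient of $C_h$ at $e_k$ gives, for every square matrix $C$ and every index $k$,

$$
\lambda_{\max}(C_h)\;\ge\;\Re\{C_{kk}\}\;\ge\;-\|C\|. \tag{1}
$$

## III. System Description

### A. Generator, Inverter, and Network Models

We use the model of [1], with $n_g$ SGs and $n_i$ GFMs. The deviations $\delta_g$ and $\delta_i$ of their angles from the operating point obey

$$
\begin{aligned}
M\ddot\delta_g+D\dot\delta_g&=-K_{gg}\delta_g-K_{gi}\delta_i,\\
\dot\delta_i&=-m_p\,(K_{ig}\delta_g+K_{ii}\delta_i),
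\end{aligned}
$$

where $m_p>0$ is the droop gain. The diagonal matrices $M$ and $D$ hold the inertias $M_k>0$ and the damping coefficients $D_k\ge0$. These physical signs are implicit in [1] and are assumed throughout. We set $M_l:=\min_k M_k$, $M_u:=\max_k M_k$, and $D_u:=\max_k D_k$.

**Assumption 1 (Network).** *The Jacobian*

$$
K:=\begin{bmatrix}K_{gg}&K_{gi}\\K_{ig}&K_{ii}\end{bmatrix}
$$

*is real and symmetric, $K_{ii}$ is invertible, and no column of $K_{ig}$ is zero.*

This follows from the hypotheses of [1], where $K$ is symmetric, $K_{ii}\succ0$, and $K_{ig}^\top K_{ig}$ is invertible. We do not need the further hypothesis of [1] that $K_{gg}-K_{gi}K_{ii}^{-1}K_{ig}\succ0$.

### B. State-Space Representation and Oscillation Modes

For the state $(\delta_g,\dot\delta_g,\delta_i)$, the system matrix is

$$
A=\begin{bmatrix}
0&I&0\\
-M^{-1}K_{gg}&-M^{-1}D&-M^{-1}K_{gi}\\
-m_pK_{ig}&0&-m_pK_{ii}
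\end{bmatrix}.
$$

The *slower eigenvalues*, or *inter-area modes*, are defined in [1, Section III-E] as the eigenvalues $\lambda$ of $A$ with $0.1<\Im\{\lambda\}/2\pi<1$. Two further conditions are imposed on them there:

- $|\lambda|\ll m_p\|K_{ii}\|$, and $\lambda I+m_pK_{ii}$ is invertible [1, Assumption 3].
- $\Im\{\lambda\}$ is essentially unaffected by an incremental change in $m_p$ [1, Assumption 4].

We use only the lower end of the frequency band. Fix $\Omega>0$, and consider all eigenvalues with $|\Im\{\lambda\}|\ge\Omega$. The choice $\Omega=0.2\pi$ includes every inter-area mode.

## IV. Main Results: Eigenvalue Bounds and Damping

### A. Location of Oscillatory Eigenvalues

Let $\kappa$ be the index of an SG with the smallest damping-to-inertia ratio, and define

$$
d:=\frac{D_\kappa}{M_\kappa}=\min_k\frac{D_k}{M_k},\qquad
\rho:=\sqrt{\frac{d^2}{4}+\Omega^2}\;>\;\frac d2 .
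$$

**Lemma 1 (Eigenvalue Bounds).** *Let Assumption 1 hold. There is a constant $c$, independent of $m_p$, such that for $m_p\ge1$ every eigenvalue $\lambda$ of $A$ with $|\Im\{\lambda\}|\ge\Omega$ satisfies*

$$
\rho\le|\lambda|\le c\sqrt{m_p}.
$$

*Proof.* An eigenvector of $A$ has the form $(x,\lambda x,y)$, where

$$
(\lambda^2M+\lambda D+K_{gg})\,x+K_{gi}\,y=0, \tag{2}
$$

$$
K_{ig}\,x+\big(K_{ii}+(\lambda/m_p)I\big)\,y=0. \tag{3}
$$

If $x=0$, then (3) makes $-\lambda/m_p$ a non-real eigenvalue of the symmetric matrix $K_{ii}$, which is impossible. So we may normalize $x^HMx=1$.

Multiply (2) by $x^H$ and (3) by $y^H$, and add. With $z:=(x,y)$, this gives

$$
\lambda^2+\lambda\big(x^HDx+\|y\|^2/m_p\big)+z^HKz=0 .
$$

The coefficients are real and $\lambda$ is not, so the two roots of this quadratic are $\lambda$ and $\overline\lambda$. Their sum gives the energy identity

$$
-2\,\Re\{\lambda\}=x^HDx+\|y\|^2/m_p . \tag{4}
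$$

Since $x^HDx\ge d\,x^HMx=d$, we obtain $\Re\{\lambda\}\le-d/2$, and hence $|\lambda|\ge\rho$.

Identity (4) also gives $\|y\|^2\le2m_p|\lambda|$, while the normalization gives $\|x\|^2\le1/M_l$. Multiplying (2) alone by $x^H$, we therefore find

$$
|\lambda|^2\le\frac{D_u|\lambda|+\|K_{gg}\|}{M_l}+\|K_{gi}\|\sqrt{\frac{2m_p|\lambda|}{M_l}} .
$$

Divide by $|\lambda|$, and use $|\lambda|\ge\rho$ and $m_p\ge1$. The upper bound follows with

$$
c:=\frac{D_u+\|K_{gg}\|/\rho}{M_l}+\|K_{gi}\|\sqrt{\frac{2}{\rho M_l}} .\qquad\blacksquare
$$

### B. The Necessary Condition for Damping

The condition is expressed through the following matrices from [1]:

$$
\begin{aligned}
U_1&:=K_{gi}K_{ii}^{-2}K_{ig}, &\quad \Theta_1(\lambda)&:=U_1\big(2|\lambda|^2M+\lambda D\big),\\
U_2&:=K_{gi}K_{ii}^{-3}K_{ig}, &\quad \Theta_2(\lambda)&:=\lambda U_1^2+2|\lambda|^2U_2\big(2\overline\lambda M+D\big).
\end{aligned}
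$$

Their Hermitian parts are written $\Theta_{1,h}$ and $\Theta_{2,h}$. The last sentence of the next theorem is [1, Theorem 1].

**Theorem 1 (Damping).** *Consider the model of Section III under Assumption 1, and fix $\Omega>0$. There is a threshold $m_0$, depending only on $M$, $D$, $K$, and $\Omega$, such that for $m_p>m_0$ every eigenvalue $\lambda$ of $A$ with $|\Im\{\lambda\}|\ge\Omega$ satisfies*

$$
m_p\,\lambda_{\max}\big(\Theta_{1,h}(\lambda)\big)+\lambda_{\max}\big(\Theta_{2,h}(\lambda)\big)>0. \tag{5}
$$

*In particular, for sufficiently large $m_p$, (5) is necessary for the real part of an inter-area mode to decrease under an incremental decrease of $m_p$.*

*Proof.* Let $m_p\ge1$. By Lemma 1, $|\lambda|\ge\rho$, so $\Re\{\lambda\}\ge-|\lambda|\ge-|\lambda|^2/\rho$. Since $M$ and $D$ are diagonal, (1) gives

$$
\lambda_{\max}(\Theta_{1,h})\ge\Re\{(\Theta_1)_{\kappa\kappa}\}
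=(U_1)_{\kappa\kappa}M_\kappa\big(2|\lambda|^2+d\,\Re\{\lambda\}\big)\ge a\,|\lambda|^2,
$$

where $a:=(U_1)_{\kappa\kappa}M_\kappa\,(2-d/\rho)$. This constant is positive, because $\rho>d/2$ and $(U_1)_{\kappa\kappa}=\|K_{ii}^{-1}K_{ig}e_\kappa\|^2>0$.

For the second term, (1), the triangle inequality, and $|\lambda|\ge\rho$ give

$$
\lambda_{\max}(\Theta_{2,h})\ge-\|\Theta_2\|\ge-b\,|\lambda|^3,\qquad
b:=\frac{\|U_1\|^2}{\rho^2}+\|U_2\|\Big(4M_u+\frac{2D_u}{\rho}\Big).
$$

The left side of (5) is thus at least

$$
|\lambda|^2\big(a\,m_p-b\,|\lambda|\big). \tag{6}
$$

As $|\lambda|\le c\sqrt{m_p}$, this is positive whenever $m_p>m_0:=\max\{1,(bc/a)^2\}$.

With $\Omega=0.2\pi$, (5) then holds for all inter-area modes, including those whose real part decreases when $m_p$ decreases. This proves the last assertion. $\blacksquare$

### C. Analytical Insights

Above $m_0$, condition (5) holds whichever way a mode moves. In that range it cannot distinguish a gain change that improves damping from one that does not. Theorem 1 makes no claim about the sign of $d\,\Re\{\lambda\}/dm_p$, and we do not treat the separate design bound of [1, Theorem 2].

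**Remark 1.** By (6), condition (5) holds as soon as $|\lambda|<(a/b)\,m_p$. This is an explicit version of the time-scale separation assumed in [1, Assumption 3]. The upper bound in Lemma 1 serves only to show that the separation is automatic for large $m_p$.

**Remark 2.** Both estimates in the proof bound the $(\kappa,\kappa)$ entry. For $m_p>m_0$, they therefore also give $\lambda_{\max}(m_p\Theta_{1,h}+\Theta_{2,h})>0$, the stronger inequality on which the proof in [1] ends.

**Remark 3.** One step in [1] deletes a positive semidefinite factor $uu^H$ from a matrix product and infers that the Hermitian part still has a positive eigenvalue. Semidefiniteness alone does not justify this. For $u=(1,1)^\top$ and $C=-\mathrm{diag}(1,4)$, the matrix $(uu^HC)_h$ has determinant $-9/4$, and so has a positive eigenvalue, although $C_h\prec0$. The proof above has no such step.

## V. Numerical Example

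The following exact example shows that the restriction to large $m_p$ cannot be dropped from the necessary condition. It is not needed for the proof and is not meant to represent a practical grid.

Let $t:=(1+\sqrt{21})/2$, so that $t^2=t+5$ and $t<3$. Take one SG and two GFMs, with $M=1$, $D=0$, and

$$
K_{gg}=5+4t,\qquad K_{gi}=\begin{bmatrix}-\sqrt{40+20t}&0\end{bmatrix},\qquad K_{ii}=\mathrm{diag}(4+t,\Gamma),
$$

where $\Gamma>0$. The network hypotheses of [1] hold, with $K_{gg}-K_{gi}K_{ii}^{-1}K_{ig}=5t/(4+t)>0$. The second GFM is decoupled. Its only role is to make $\|K_{ii}\|$ as large as [1, Assumption 3] may require.

The characteristic polynomial of $A$ is $(s+m_p\Gamma)\,p(s)$, where

$$
p(s)=s^3+(4+t)\,m_p\,s^2+(5+4t)\,s+5t\,m_p .
$$

At $m_p=1$, we have $p(s)=(s^2+4s+5)(s+t)$. Thus $\lambda=-2+j$ is a simple eigenvalue, with frequency about $0.16$ Hz. Implicit differentiation gives

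$$
\frac{d\lambda}{dm_p}=-\frac{(4+t)\lambda^2+5t}{2j\,(\lambda+t)}=6+4t .
$$

This derivative is real and positive. Lowering $m_p$ therefore lowers $\Re\{\lambda\}$ and, to first order, leaves the frequency unchanged. However, with $U_1=(40+20t)/(4+t)^2$ and $U_2=U_1/(4+t)$, the left side of (5) equals

$$
10\,U_1-2\,U_1^2-40\,U_2=\frac{10\,U_1\,(t-3)}{(4+t)^2}<0 .
$$

## VI. Conclusions

This paper gave a short, self-contained proof of the necessary condition for damping in [1, Theorem 1]. In the model of Section III, an energy identity bounds the oscillatory eigenvalues, and the diagonal entry belonging to the generator with the smallest damping-to-inertia ratio yields the inequality. Above an explicit droop gain, the inequality holds for all inter-area modes at once. At smaller gains it can fail, even for a mode that moves to the left as the gain is lowered.
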